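# Second-Come First-Served: Asymptotically Optimal Packet Ordering for Detecting Rare Sensor Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends Poisson updates of rate $\lambda$ through a stable single-server queue. It fails at rate $\nu$, each failure erases the queue, and a monitor must infer failures from silence. We ask whether the order of service can help when packets carry time stamps but no sequence numbers or status bits. We treat non-preemptive service with tail exponent $\eta>\lambda$, and preemptive exponential service. For $\nu\to0$ and recovery times of at least $2\log(1/\nu)/\lambda$, we find the leading term of the smallest error rate over all work-conserving disciplines and all detectors. It is attained by serving the *second oldest* packet. The leading coefficient falls from $1/\lambda$, the best possible under first-come or last-come first-served, to $(1-p)/\lambda+p/\eta$ for an explicit $p>0$. We also solve the problem when the age of information must be minimal at all times. For bounded service times, the factor gained in either problem grows without bound as the load approaches one.

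## I. Introduction

A status update can tell its receiver more than is written in it. Packet timings can carry a message through a queue [2], and they can do so while the packets keep a monitor up to date [3]. Cosandal and Ulukus [1] used timings to decide whether a sensor is still working. Their sensor feeds a first-come first-served (FCFS) $M/M/1$ queue, fails at rate $\nu$, and recovers after time $r$. Treating the deliveries as Poisson by Burke's theorem [4], they obtained a timeout rule whose error rate has the leading term

$$\frac{\nu\log(1/\nu)}{1+r\nu}\cdot\frac1\lambda. \tag{1}$$

They traded this error against the age of information (AoI) by varying $\lambda$.

In this paper, we fix $\lambda$ and vary the order of service. This appears useless for detection, because reordering leaves every delivery time unchanged. However, suppose that the server takes the second oldest packet whenever it has a choice. We call this rule *second-come first-served* (SCFS).

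Suppose that the monitor receives a packet $x$, and then a newer packet $y$ whose stamp shows that it was waiting when $x$ was selected. Had these two been alone, SCFS would have selected $y$. Hence, there is an older packet that the monitor has not seen. Until that packet arrives, silence cannot be explained by an empty queue, and a shorter timeout is safe.

For rare failures and service tails lighter than the inter-generation tail, we show that this improves the coefficient in (1). We also show that no work-conserving discipline improves it further, even if it is randomized and uses the whole past.

The closest work is [1]. Timeouts for periodic heartbeats are studied in [5], the AoI of queues with breakdowns in [6], and the age optimality of last-come first-served (LCFS) in [7]. Packet order has been used as a covert channel [8], [9]. Here, the message is the existence of an undelivered packet, and the only freedom available for sending it is the random backlog itself. That choosing the second-ranked item makes a choice depend on the rest of the menu is familiar from choice theory [10]. We know of no earlier work that optimizes service order for failure detection.

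## II. System Model

As in [1], time is divided into periods. A period starts with the generation of an update, at local time $0$. Further updates form a Poisson process of rate $\lambda$. After an independent exponential time $T$ of rate $\nu$, the sensor fails and all undelivered packets are lost. The next period starts at $T+r$.

Service times are iid copies of $S>0$, with $\rho=\lambda\mathbb E[S]<1$. We consider two servers:

- **NP:** Service is non-preemptive and $S$ is general.
- **P:** Preemption is allowed and $S$ is exponential with rate $\mu$.

A *discipline* decides which packet is served. It may use the past, a random seed, and all system parameters. It does not know service times in advance, does not idle while a packet is present, and does not drop or alter packets. Thus, all disciplines can be coupled to have the same queue length and delivery times. We describe a period by its failure-free run, which is cut at $T$.

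Let $a_0<a_1<\cdots$ be the delivery times, and let $d_n$ be the generation time of the packet delivered at $a_n$. The monitor observes only the pairs $(a_n,d_n)$.

The packet delivered at $a_n$ is selected at a *choice instant* $c_n$ from a *menu* of $M_n$ packets. In NP, $c_n=\max(a_{n-1},d_n)$ is the start of its service, with $c_0=0$, and the menu consists of the packets present then. In P, $c_n=a_n$, and the menu consists of the packets present just before $a_n$. In both cases, the monitor can compute $c_n$.

For the detection goal, a *detector* is any causal estimate of the sensor status. Its error rate is

$$E=\frac{\mathcal E}{1/\nu+r},$$

where $\mathcal E$ is the long-run (upper) average of the expected time in error per period.

For the freshness goal, the AoI is the time since the generation of the newest delivered packet. After delivery $n$, that packet is at best the last one generated by $c_n$. This leads to two classes of disciplines:

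- $\mathcal A$ contains all disciplines. In this class, we call every choice *free*.
- $\mathcal F$ contains the disciplines that select the most recently generated packet whenever it is in the menu. These are exactly the disciplines that minimize the AoI at all times on every path. In this class, choice $n\ge1$ is *free* if no packet is generated in $(c_{n-1},c_n]$. Every other choice must take the newest packet.

In either class, SCFS takes the second oldest packet at each free choice with $M_n\ge2$.

## III. Analysis

Let $L=\log(1/\nu)$. We work under two assumptions:

- The limit $\eta=\lim_{x\to\infty}-x^{-1}\log\mathbb P(S>x)$ exists and lies in $(\lambda,\infty]$. Thus, $\eta=\mu$ for exponential service, and $1/\eta=0$ for bounded service.
- We let $\nu\to0$ with $\lambda$ and the law of $S$ fixed, and with $r\ge2L/\lambda$. This places the system in the non-degenerate case of [1].

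We call delivery $n$ **covered** if there are free choices $i<j\le n$ such that

$$M_i\ge3\quad\text{and}\quad M_k\ge2\ \text{ for all } i\le k\le n. \tag{2}$$

This property depends on the class, but not on the discipline within it. Let $p$ be the long-run fraction of time, in the failure-free run, during which the last delivery is covered.

**Theorem 1.** *Under these assumptions, for either server and either class, the infimum of the error rate over all disciplines in the class and all detectors is*

$$E^*=\frac{\nu L}{1+r\nu}\left(\frac{1-p}{\lambda}+\frac p\eta+o(1)\right). \tag{3}$$

*SCFS attains (3) with a detector that uses two timeouts. The value of $p$ is given by (10) for server P and by (11)–(13) for server NP.*

*Under FCFS or LCFS, the smallest error rate is given by (3) with $p$ replaced by $0$. The same holds under any discipline if the monitor ignores the time stamps.*

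We use two facts throughout. First, no more packets are delivered than generated, so the expected number of deliveries in a period satisfies

$$\sum_{n\ge0}\mathbb E[e^{-\nu a_n}]\le1+\lambda/\nu. \tag{4}$$

Second, let $N$ be the index of the last delivery before $T$, with $N=-1$ if there is none. Then $\mathbb P(N=-1)\to0$. Consider any property of a delivery that is determined by the generation and delivery times within its busy period, measured from the start of that busy period. By the renewal-reward theorem, the time during which the last delivery has this property has a long-run fraction. Since $T$ is an independent exponential time, the probability that $N$ has the property converges to this fraction. In particular,

$$\mathbb P(N\text{ is covered})\to p. \tag{5}$$

These probabilities do not depend on the discipline.

### A. Failure Detection Under SCFS

Fix $0<\delta<1/\lambda$. The monitor calls delivery $n$ **certified** if there are $i<j\le n$ such that

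$$d_i<d_j\le c_i,\qquad d_k>d_i\ \text{ for all } i<k\le n, \tag{6}$$

and it has raised no alarm between $a_i$ and $a_n$. It sets the timeout

$$x_n=\begin{cases}(1/\eta+\delta)L,&n\text{ certified},\\ (1/\lambda+\delta)L,&\text{otherwise}.\end{cases}$$

If nothing arrives by $a_n+x_n$, it raises an alarm and declares failure until the next delivery. It also declares failure before its very first delivery. Both timeouts are shorter than $r$, so the indices $i$ and $n$ of a certificate belong to the same period.

*a) A certified delivery leaves the queue non-empty.* By (6), menu $i$ contained at least two packets. SCFS never takes the oldest packet from such a menu, so a packet older than $d_i$ was waiting. By the second part of (6), it has not been delivered.

*b) A covered delivery satisfies (6).* Take $i$ as in (2), and let $j\le n$ be the next free choice. Choice $i$ takes the second oldest packet of its menu. Any choices between $i$ and $j$ take packets generated after $c_i$. Hence, choice $j$ takes the third oldest packet of menu $i$, which gives $d_i<d_j\le c_i$.

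The only remaining packet older than $d_i$ is the oldest in the queue. It is not selected while the menus have at least two packets, which gives the second part of (6).

A covered delivery can therefore fail to be certified only if an alarm occurred inside its busy period. This requires a busy period longer than $\delta L$, which tends to infinity. By (5), $\mathbb P(N\text{ is certified})\ge p-o(1)$.

*c) The error rate.* Let $X$ be exponential with rate $\lambda$ and independent of $S$. Given the past, the time to the next delivery is distributed as $S$ if the queue is non-empty, and as $X+S$ otherwise. Thus, the expected false alarm time after delivery $n$ is at most $\mathbb E(S-x_n)^+$ if $n$ is certified, and at most $\mathbb E(X+S-x_n)^+$ otherwise.

These quantities are $O(e^{-\theta x_n})$ for every $\theta<\eta$ and every $\theta<\lambda$, respectively. Both are therefore $o(\nu)$. By (4), false alarms contribute $o(1)$ per period.

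The interval before the first delivery contributes at most $\mathbb E[S]$. The failure is missed for at most $x_N$ if $N\ge0$, and is not missed if $N=-1$. Consequently,

$$\mathcal E\le L\left(\frac{1-p}{\lambda}+\frac p\eta+\delta+o(1)\right).$$

Letting $\delta\to0$ slowly gives the upper bound in (3). Using only the longer timeout gives the coefficient $1/\lambda$ under every discipline, without stamps.

### B. Lower Bound for All Disciplines and Detectors

Fix a period. We give the monitor its starting time, everything that happened earlier, and the seed of the discipline. This can only reduce the smallest error.

Let $H_n$ consist of this information and $(a_i,d_i)_{i\le n}$. We call the packets present just after $a_n$ *hidden*, and define

$$\pi_n=\mathbb P(\text{there are no hidden packets}\mid H_n).$$

We show that $\pi_n$ is rarely small at an uncovered delivery, and that the monitor must then wait about $L/\lambda$.

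*a) Deleting the hidden packets.* Suppose that $n$ is uncovered and lies outside the first busy period, so the packet generated at time $0$ is not hidden. Delete the hidden packets from the input. Keep the service times in NP, and keep the delivery instants in P. We claim that the reduced run produces the same $H_n$.

Assume that the two runs agree on all deliveries before $i\le n$. The packet with stamp $d_i$ has not been deleted. Hence, $c_i$ and $a_i$ are unchanged, and the reduced menu is the original menu without its hidden packets. There are three cases.

1. *Menu $i$ contains no hidden packet.* Then no hidden packet was generated by $c_i$. The discipline sees the same past and makes the same choice.

2. *Choice $i$ is not free.* The original run selects the most recently generated packet. This is also the most recently generated packet of the reduced run, so it is selected there as well.

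3. *Choice $i$ is free and its menu contains a hidden packet.* Suppose that another member of the menu is delivered at some $j$ with $i<j\le n$. Then $M_i\ge3$. The hidden packet remains unselected in menus $i,\dots,n$, so they all have at least two packets. Choice $j$ is free because it takes a packet generated by $c_i\le c_{j-1}$. Thus, $n$ is covered, a contradiction. Hence, all unselected members of menu $i$ are hidden. The reduced menu has one packet, and the choice is the same.

This proves the claim. Under FCFS and LCFS, removing unselected packets never changes a choice. For these two disciplines, the claim therefore holds for covered deliveries as well.

*b) The likelihood of an empty queue.* Fix $w>0$. Let $D_n$ be the event that $n$ is uncovered, lies outside the first busy period, and has all its hidden packets generated in $[a_n-w,a_n]$.

Consider a path up to $a_n$ with $k$ generations after time $0$. In NP, given the service times, its generation times have density $\lambda^ke^{-\lambda a_n}$. In P, its generation and delivery times have density

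$$\lambda^k\mu^{n+1}e^{-\lambda a_n-\mu B},$$

where $B$ is the total busy time. Deletion preserves $a_n$ and does not increase $B$. Thus, a path in $D_n$ with $h$ hidden packets has at most $\lambda^h$ times the density of its reduced path.

The reduced path and the hidden generation times determine the original path. This correspondence only rearranges coordinates, so it preserves Lebesgue measure. The ordered hidden times range over a set of volume at most $w^h/h!$.

Every reduced path has the same $H_n$ as the original and ends with an empty queue. Integrating against any nonnegative function of $H_n$ and summing over $h$, we obtain

$$\mathbb P(D_n\mid H_n)\le\sum_{h\ge0}\frac{(\lambda w)^h}{h!}\,\pi_n=e^{\lambda w}\pi_n. \tag{7}$$

Let $m=\mathbb E[X+S]$. Given the entire failure-free path up to $a_n$, the probability of $N=n$ is at most $\nu m e^{-\nu a_n}$. For $\varepsilon>0$, (4) and (7) give

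$$\sum_n\mathbb P(N=n,\ D_n,\ \pi_n<\varepsilon)\le m(\lambda+\nu)e^{\lambda w}\varepsilon.$$

If $N\ge0$ and $D_N$ fails, then $N$ is covered, or lies in the first busy period, or lies in a busy period longer than $w$. The probabilities of these events tend to $p$, $0$ and some $\gamma(w)$, where $\gamma(w)\to0$ as $w\to\infty$. Therefore, uniformly over the disciplines in the class,

$$\mathbb P(N\ge0,\ \pi_N<\varepsilon)\le p+\gamma(w)+m\lambda e^{\lambda w}\varepsilon+o(1). \tag{8}$$

For FCFS and LCFS, we omit "uncovered" from the definition of $D_n$, and (8) holds without the term $p$.

*c) The error during one silence.* Condition on $H_n$ and $T>a_n$. The probability that the sensor is working at $a_n+u$ and has delivered nothing more is

$$\alpha_n(u)=e^{-\nu u}\big[\pi_n\mathbb P(X+S>u)+(1-\pi_n)\mathbb P(S>u)\big].$$

For $u\le r$, the probability that it has failed by $a_n+u$ without another delivery is

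$$\beta_n(u)=\nu\int_0^u\alpha_n(v)\,dv\le\nu m.$$

The monitor has the same observations on these two events. Any detector therefore errs on one of them with total probability at least $\min(\alpha_n(u),\beta_n(u))$.

Fix $0<\delta<1$, and define

$$y_n=\begin{cases}(1-\delta)L/\lambda,&\pi_n\ge\varepsilon,\\ (1-\delta)L/\eta,&\pi_n<\varepsilon.\end{cases}$$

We have $y_n\le r$ and

$$\alpha_n(u)\ge e^{-\nu u}\max\{\pi_ne^{-\lambda u},\ \mathbb P(S>u)\}.$$

Thus, $\alpha_n(y_n)\ge\nu^{1-\delta+o(1)}\ge\nu m$ for small $\nu$, uniformly in $H_n$. Since $\alpha_n$ is decreasing, $\beta_n\le\alpha_n$ on $[0,y_n]$. The expected error time associated with delivery $n$ is then at least

$$\int_0^{y_n}\beta_n(u)\,du\ \ge\ \nu\int_0^\infty(y_n-v)\alpha_n(v)\,dv\ \ge\ y_nq_n-\frac\nu2\,\mathbb E[(X+S)^2],$$

where $q_n=\nu\int_0^\infty\alpha_n(v)\,dv=\mathbb P(N=n\mid H_n,T>a_n)$.

*d) The overall error.* The errors counted for different $n$ are disjoint, because $n$ is the last delivery at the time of the error. We multiply by $e^{-\nu a_n}$, take expectations and sum. By (4), the expected error time in the period is at least

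$$\mathbb E[y_N;\,N\ge0]-O(1). \tag{9}$$

We insert (8) into (9) and divide by $L$. Letting $\nu\to0$, $\varepsilon\to0$, $w\to\infty$ and $\delta\to0$, in this order, gives the lower bound in (3).

For FCFS and LCFS, the same steps give the coefficient $1/\lambda$. Finally, a monitor that ignores stamps has the same observations under every discipline, so the FCFS bound applies to it.

### C. Calculation of the Covered Fraction

A covered delivery leaves the queue non-empty, and is followed by an independent service time. Hence, $p$ is $\rho$ times the fraction of deliveries that are covered.

*a) Server P.* We use three standard properties of the $M/M/1$ queue:

- A busy period reaches $k+1$ packets with probability $\rho^k/(1+\rho+\dots+\rho^k)$, by the gambler's ruin formula.
- The first delivery after this happens leaves $k+\rho$ packets on average.
- From $\ell$ packets, an average of $\ell/(1-\rho)$ deliveries remain in the busy period.

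In $\mathcal A$, the covered deliveries are those after the first menu of size at least $3$, except the last of the busy period. Given that such a menu occurs, their mean number is

$$\frac{2+\rho}{1-\rho}-1=\frac{1+2\rho}{1-\rho}.$$

In $\mathcal F$, a free choice has a menu one smaller than the preceding menu, and other choices have a menu at least as large as the preceding one. Coverage therefore requires a menu of size at least $4$. It starts at the second free choice after the first such menu. Each subsequent choice is free independently with probability $1/(1+\rho)$. Given that such a menu occurs, the mean number of covered deliveries is

$$\frac{3+\rho}{1-\rho}-2(1+\rho)=\frac{1+\rho+2\rho^2}{1-\rho}.$$

Since there are $1-\rho$ busy periods per delivery,

$$p_{\mathcal A}=\frac{\rho^3(1+2\rho)}{1+\rho+\rho^2},\qquad p_{\mathcal F}=\frac{\rho^4(1+\rho+2\rho^2)}{1+\rho+\rho^2+\rho^3}. \tag{10}$$

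*b) Server NP.* Let $A_n$ be the number of generations during service $n$, and let $b_k=\mathbb P(A_n=k)=\mathbb E[e^{-\lambda S}(\lambda S)^k/k!]$. Then

$$M_{n+1}=\max(M_n-1+A_n,\,1).$$

A fraction $1-\rho$ of the deliveries leave the queue empty. This happens exactly when $M_n=1$ and $A_n=0$, so a fraction $(1-\rho)/b_0$ of the menus have size one. Let $R$ be the mean number of uncovered deliveries after one such menu, up to and including the next. Then

$$p=\rho\left(1-\frac{1-\rho}{b_0}R\right). \tag{11}$$

In $\mathcal A$, the chain started at $1$ makes an average of $v=b_2/(1-b_1)$ visits to $2$ before it returns to $1$ or exceeds $2$. It exceeds $2$ first with probability $1-b_0-b_1-b_0v$. The uncovered deliveries are these visits, the first menu exceeding $2$, and the final menu of size one. Therefore,

$$R_{\mathcal A}=2-b_0-b_1+\frac{b_2(1-b_0)}{1-b_1}. \tag{12}$$

In $\mathcal F$, let $v_2$ and $v_3$ be the mean numbers of visits to $2$ and $3$ before the chain returns to $1$ or exceeds $3$. They solve

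$$v_2=b_2+b_1v_2+b_0v_3,\qquad v_3=b_3+b_2v_2+b_1v_3.$$

After the first menu exceeding $3$, it takes an average of $2/b_0$ steps to reach the second free choice. Thus,

$$R_{\mathcal F}=1+v_2+v_3+\frac2{b_0}\,(1-b_0-b_1-b_0v_2). \tag{13}$$

This completes the proof of Theorem 1. ∎

For both servers, $0<p_{\mathcal F}<p_{\mathcal A}$. Indeed, coverage in $\mathcal F$ implies coverage in $\mathcal A$. The menu sequence $1,4,3,2,1$ contains a covered delivery in both classes, while $1,3,2,1$ contains one only in $\mathcal A$. Hence, part of the gain is available at no cost in age, but not all of it.

In NP, we have $b_0\ge e^{-\rho}$, and the system for $v_2,v_3$ has determinant $(1-b_1)^2-b_0b_2\ge b_0^2$. Both values of $R$ are therefore bounded by an absolute constant, and $1-p=O(1-\rho)$. For bounded service times, $1-p$ is exactly the limiting ratio of (3) to (1). Thus, the factor gained is unbounded as $\rho\to1$, even when the AoI is kept minimal.

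### D. Age of Information Calculation

We now calculate the cost in age of the full detection gain for server P. We use the steady-state average AoI of the failure-free run, which is the term $\Delta_{M/M/1}$ in [1]. Its known values for FCFS [11] and preemptive LCFS [12] are

$$\Delta_{\rm FCFS}=\frac1\mu\left(1+\frac1\rho+\frac{\rho^2}{1-\rho}\right),\qquad \Delta_{\min}=\frac1\mu\left(1+\frac1\rho\right).$$

Every discipline in $\mathcal F$ has average AoI $\Delta_{\min}$.

We also consider a *hybrid* discipline. In each busy period, it follows the SCFS rule of class $\mathcal A$ through the first delivery $K$ with $M_K\ge3$. It next serves the newest packet of menu $K$. It then follows preemptive LCFS until the queue empties.

**Theorem 2.** *For server P, under the assumptions of Theorem 1, both SCFS in class $\mathcal A$ and the hybrid attain (3) with $p=p_{\mathcal A}$. Their failure-free average ages are*

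$$\Delta_{\rm SCFS}=\frac1\mu\left(1+\frac1\rho+\frac{\rho^3}{1-\rho}\right),$$

$$\Delta_{\rm hyb}=\Delta_{\min}+\frac{\rho^3(1-\rho)}{\mu(1+\rho+\rho^2)}\left(2-\frac1{(1+\rho)^2}\right)<1.036\,\Delta_{\min}.$$

*a) Error rate of the hybrid.* The hybrid never takes the oldest packet from a menu of two or more. Also, every covered delivery satisfies (6) with $i=K$ and $j=K+1$. These are the only properties of the discipline needed in Section III-A.

*b) AoI of SCFS.* The first packet of a busy period is delivered last, and the others are delivered in order. Hence, after a delivery that leaves the queue non-empty, the monitor is one packet ahead of FCFS. After any other delivery, the two ages agree.

Let $Y$ be the FCFS system time of a packet, which is exponential with rate $\mu-\lambda$. Let $X$ be the independent time to the next generation. The saving in age is $X\mathbf 1\{X<Y\}$, which has mean $\lambda/\mu^2$. It lasts for an independent service time. Since deliveries occur at rate $\lambda$, the average saving is $\rho^2/\mu$, which gives $\Delta_{\rm SCFS}$.

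*c) AoI of the hybrid.* At every delivery other than $K$ and $K+1$, the hybrid takes the newest packet in the menu. It then has the same age as LCFS. While the queue is busy, times between consecutive generations or deliveries are exponential with mean $1/(\lambda+\mu)$, independently of the types of these events.

The service interval ending at $a_K$ starts with one packet and contains at least two generations, on average $2+\rho$. The hybrid delivers the first of these, whereas LCFS delivers the last. The mean excess age is $(1+\rho)/(\lambda+\mu)=1/\mu$.

At $a_{K+1}$, the excess is the time between the last generation before $a_K$ and the last generation before $a_{K+1}$. The intervening service contains an average of $\rho$ generations, and at least one with probability $\rho/(1+\rho)$. The mean excess is therefore

$$\frac{\rho+\rho/(1+\rho)}{\lambda+\mu}=\frac1\mu\left(1-\frac1{(1+\rho)^2}\right).$$

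Each excess lasts for an independent service time. Deliveries of type $K$ occur at rate $\lambda(1-\rho)\rho^2/(1+\rho+\rho^2)$, which gives $\Delta_{\rm hyb}$. Finally, $1+\rho\ge2\sqrt\rho$ and $1+\rho+\rho^2\ge3\rho$ yield

$$\frac{\Delta_{\rm hyb}}{\Delta_{\min}}-1\le\frac7{24}\rho^{5/2}(1-\rho)\le\frac1{12}\left(\frac57\right)^{5/2}<0.036.\qquad∎$$

## IV. Numerical Results

The table evaluates the ratio $1-p+p\lambda/\eta$ of the optimal error rate to (1). The entries are limits as $\nu\to0$, computed from (10)–(13).

| $\rho$ | Exponential, P, $\mathcal A$ | Exponential, P, $\mathcal F$ | Constant, NP, $\mathcal A$ | Constant, NP, $\mathcal F$ |
|---|---|---|---|---|
| 0.50 | 0.93 | 0.97 | 0.97 | 0.99 |
| 0.75 | 0.89 | 0.92 | 0.76 | 0.87 |
| 0.90 | 0.92 | 0.93 | 0.41 | 0.53 |
| 0.99 | 0.99 | 0.99 | 0.05 | 0.07 |

With exponential service, the gain is largest at an intermediate load. At light loads, large menus are rare. At heavy loads, a long service can explain silence almost as well as an empty queue. With constant service, that explanation is absent, and the ratio tends to zero.

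For server P with $\rho=0.75$ and $\mu=1$, the average AoI is $4.58$ under FCFS, $4.02$ under SCFS and $2.41$ under the hybrid. The minimum is $2.33$.

## V. Conclusion and Discussion

We showed that service order can lower the error rate of failure detection without moving any delivery time. For rare failures, long recoveries and light-tailed service, SCFS attains the best leading term, both among all work-conserving disciplines and among those with minimal AoI. The lower bound rests on one observation: at an uncovered delivery, the undelivered packets could be removed without changing anything that the monitor has seen.

The restriction to time stamps matters. If each packet also reported whether it leaves the queue empty, then $\pi_n\in\{0,1\}$, and the same timeout bounds would give (3) with $p=\rho^2$. Theorem 1 determines how much of this benefit can be obtained from order alone.

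Three questions remain open. The first is the full trade-off curve between the optima in $\mathcal F$ and $\mathcal A$. The second is the next term in (3), which matters at moderate failure rates because $L$ grows slowly. The third is preemption with non-exponential service, where the discipline also changes the delivery times.
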